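\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Si}{\mathbin{\mathbf{S}}}
\newcommand{\ctx}[1]{\langle #1\rangle}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\SN}{\mathfrak{N}}
\newcommand{\SM}{\mathfrak{M}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\lv}{\mathrm{lv}}
\newcommand{\gh}{\textup{GHyLTL$_{\mathrm{S+C}}$}\xspace}
\newcommand{\hs}{\textup{HyperLTL$_{\mathrm{S}}$}\xspace}
\newcommand{\hc}{\textup{HyperLTL$_{\mathrm{C}}$}\xspace}

\title{Stuttering and Contexts Are Harder Together:\\
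Generalized HyperLTL beyond Finite-state Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over finite transition systems, generalized HyperLTL with stuttering and
contexts is no harder to model-check than its fragments with only one of the
two features. We show that this fails for fixed models that are not
finite-state. For the traces of an exponential back-off with jitter,
model-checking is decidable for HyperLTL with stuttering and for HyperLTL with
contexts, but equivalent to truth in second-order arithmetic for their
combination.

We then classify all models that consist of one automatic trace. Both
fragments are always decidable. The combination is decidable if the trace is
nearly periodic or self-similar, and otherwise, e.g., for the Thue--Morse
trace, equivalent to truth in first-order arithmetic. For the subshift of a
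uniformly recurrent automatic trace, the combination is decidable if the trace
is factor-balanced, and otherwise equivalent to truth in second-order
arithmetic.
\end{abstract}

\section{Introduction}

A hyperproperty~\cite{CS10} constrains several executions of a system at once,
as most information-flow policies do. HyperLTL~\cite{CFK14} expresses such
constraints by quantifying over traces and reading them in lockstep. This is
too rigid for executions that run at different speeds, and Bozzelli, Peron,
and S\'anchez~\cite{BPS21} proposed two ways to relax it.
\begin{itemize}
\item In HyperLTL with stuttering (\hs), a temporal operator carries a
set~$\Gamma$ of LTL formulas. One step takes each trace to the next position
at which one of them changes its truth value.
\item In HyperLTL with contexts (\hc), an operator~$\ctx{C}$ names the traces
that move. The others wait.
\end{itemize}
The logic \gh of Bombardelli et al.~\cite{BBST24} has both features, along
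with past operators and arbitrarily placed quantifiers. For example,
\[
\forall x.\,\forall y.\ \ctx{x}\G_\emptyset\,\ctx{x,y}\F_{\{p\}}(q_x\wedge q_y)
\]
says that, whatever head start $x$ is given, both traces see $q$ after equally
many $\{p\}$-steps.

Regaud and Zimmermann~\cite{RZ} proved that model-checking finite transition
systems is equivalent to truth in second-order arithmetic for each of \hs,
\hc, and \gh. They later showed the same for asynchronous
HyperLTL~\cite{RZ26}. As they point out, once one feature is present, the
other comes at no cost. However, this setting leaves no room to observe an
interaction, since each feature alone reaches the upper bound. We therefore
ask: \emph{if a model can be checked against each feature separately, can it
be checked against both together?}

\subsection*{Our Contributions}

Throughout, the model is a fixed set of traces and the input is a sentence.

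First, we show that the gap can be as large as the upper bound of~\cite{RZ}
suggests. Let $\BB$ contain the traces of a process that makes its $j$-th
retry at time $2^{j+2}$ or one step later. Model-checking $\BB$ is decidable
for \hs and for \hc, but equivalent to truth in second-order arithmetic for
\gh. Intuitively, contexts add positions, while stuttering counts events.
Without contexts, the pointers stay so close that counting yields nothing new.
With contexts, counting becomes a second addition.

Then, we determine when this happens on a single automatic trace~$\sigma$,
i.e., one whose $n$-th letter is computed by a finite automaton from the
base-$k$ digits of~$n$. Here, both fragments are always decidable. We prove
that \gh is decidable in exactly two cases:
\begin{itemize}
\item $\sigma$ is \emph{nearly periodic}: some period is violated only
$O(\log n)$ times before position~$n$.
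\item $\sigma$ is \emph{self-similar}: for every $\Gamma$, multiplying $n$ by
a suitable power of $k$ multiplies the number of $\Gamma$-steps before $n$ by
a constant larger than one, up to a bounded error.
\end{itemize}
For all other automatic traces, model-checking is equivalent to truth in
first-order arithmetic. Thus, the trace that records the parity of the number
of ones in a binary counter is already hard.

Finally, let $\sigma$ be automatic and uniformly recurrent, and consider its
subshift~$\Omega(\sigma)$, the closure of its set of suffixes. This is what one
sees of the system without knowing when it was started. Model-checking
$\Omega(\sigma)$ against \gh is decidable if every word occurs in $\sigma$ at
a constant rate up to a bounded error. Otherwise, it is equivalent to truth in
second-order arithmetic.

Table~\ref{tab} lists the results. Each lower bound holds for prenex sentences
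with future operators and only two subscripts, $\emptyset$ and one fixed
set~$\Gamma$. In general, $\Gamma$ may contain past formulas. For $\BB$ and
for the Thue--Morse trace, it is~$\{p\}$.

\begin{table}[t]
\centering\small
\caption{The complexity of model-checking. T1A (T2A) means equivalent to truth
in first-order (second-order) arithmetic. The trace $\sigma$ is automatic, and
in the last two rows also uniformly recurrent.}
\label{tab}
\medskip
\begin{tabular}{lllll}
Model & \hs & \hc & \gh & \\
\midrule
finite system, part of the input & T2A & T2A & T2A & \cite{RZ}\\
$\BB$ & decidable & decidable & T2A & Thm.~\ref{thm:gap}\\
$\{\sigma\}$, nearly periodic or self-similar
  & decidable & decidable & decidable & Thm.~\ref{thm:single}\\
$\{\sigma\}$, neither & decidable & decidable & T1A & Thm.~\ref{thm:single}\\
$\Omega(\sigma)$, factor-balanced
  & decidable & decidable & decidable & Thm.~\ref{thm:shift}\\
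$\Omega(\sigma)$, not factor-balanced
  & open & decidable & T2A & Thm.~\ref{thm:shift}
\end{tabular}
\end{table}

The closest earlier work on fixed traces is by Bozzelli et al.~\cite{BPS22}.
They show that, on singleton models, \hs is as expressive as LTL, and \hc with
past is as expressive as first-order logic with addition. They do not combine
the features. In arithmetic, two decidable expansions of addition are known to
clash in several cases~\cite{CP86,Vil92,Bes97,HS22}. Bell, Block Gorman, and
Schulz~\cite{BBS25} classify the expansions by one automatic set of numbers.
These have no counting and are all decidable. Whether the counting function of
an automatic set is itself automatic is studied, e.g., in~\cite{Bur24,KSS25}.
Further ideas that we borrow are credited where they are used.

\section{Preliminaries}

A trace is an infinite word over $2^{\mathrm{AP}}$, where $\mathrm{AP}$ is a
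finite set of propositions. A model is a nonempty set of traces. Intervals are
intervals of $\N=\{0,1,\dots\}$, and $x[a,b]$ is the factor of the trace $x$ on
$[a,b]$. A number $M\ge1$ is a period of a word~$w$ if $w(i)=w(i+M)$ whenever
both sides are defined. The counting function of $A\subseteq\N$ maps $n$ to
$|A\cap[0,n)|$.

\subsection{LTL with Past and Stuttering}

PLTL has the operators $\X,\U,\Y,\Si$ with their usual semantics. For
$\theta_1\U\theta_2$ and $\theta_1\Si\theta_2$, call a position
\emph{decisive} if it satisfies $\theta_2\vee\neg\theta_1$. The until (since)
formula holds at~$i$ if and only if the first decisive position $\ge i$ (the
last one $\le i$) exists and satisfies~$\theta_2$.

Let $\Gamma$ be a finite set of PLTL formulas. The proper
$\Gamma$-changepoints of a trace~$x$ are $0$ and all $i>0$ such that some
formula of $\Gamma$ has different truth values at $i-1$ and~$i$. The
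$\Gamma$-changepoints are the proper ones and, if there is a last proper one,
all later positions. We write $r^x_\Gamma$ for their counting function.

\subsection{Generalized HyperLTL with Stuttering and Contexts}

We use the semantics of~\cite{RZ}, with no bound on the number of variables.
Formulas are given by
\[
\varphi ::= p_x \mid \neg\varphi \mid \varphi\vee\varphi \mid \ctx{C}\varphi
\mid \X_\Gamma\varphi \mid \varphi\U_\Gamma\varphi \mid \Y_\Gamma\varphi
\mid \varphi\Si_\Gamma\varphi \mid \exists x.\varphi \mid \forall x.\varphi,
\]
where $C$ is a nonempty set of variables. A formula is evaluated over a
model~$\LL$, an assignment giving each bound variable a trace and a pointer
into it, and a context, which initially contains all variables.

The atom $p_x$ reads $p$ at the pointer of~$x$. Quantifiers range over $\LL$
and set the pointer to~$0$. The operator $\ctx{C}$ makes $C$ the context. A
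forward $\Gamma$-step moves the pointer of each bound variable in the context
to the next $\Gamma$-changepoint of its trace. A backward step moves it to the
previous one, and is undefined if one of these pointers is~$0$. The operators
$\X_\Gamma,\U_\Gamma$ and the derived $\F_\Gamma,\G_\Gamma$ have their usual
meaning along forward steps, and $\Y_\Gamma,\Si_\Gamma$ along backward steps.

Call a sentence \emph{plain} if it is prenex and has no $\Y_\Gamma$ or
$\Si_\Gamma$. Then \hs consists of the plain sentences with past-free
subscripts and no context operators, and \hc of the plain sentences whose
subscripts are empty. \emph{Model-checking $\LL$} means deciding whether a
given sentence holds in~$\LL$.

\subsection{Arithmetic and Automatic Traces}

Two problems are \emph{equivalent} if they are computably many-one reducible
to each other. Sentences of second-order arithmetic can effectively be written
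with all set quantifiers in front~\cite{Rog87}. The monadic second-order
theory of $(\N,<)$, called S1S, is decidable~\cite{Buc62}.

Let $k\ge2$. Our automata read base-$k$ digits, most significant first, and
ignore leading zeros. So an automaton with states~$Q$ and transition
function~$\delta$ yields a map $u\colon\N\to Q$ with $u(kn+d)=\delta(u(n),d)$.
We assume that $u$ is onto and put $q_0=u(0)$. A trace or set is
\emph{$k$-automatic} if, for some automaton, its value at $n$ depends only
on~$u(n)$. For relations, the digits of all arguments are read in parallel. A
\emph{block of level~$j$} is an interval $[mk^j,(m+1)k^j)$, and its
\emph{state} is~$u(m)$. A \emph{loop} at $q$ is a nonempty digit word leading
from $q$ to~$q$. We often replace $k$ by a power $k^t$ with $t\ge1$, i.e., read
$t$ digits at once. This changes neither $u$ nor the class of automatic
relations. A set is \emph{sparse} if its counting function is $O(\log^c n)$
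for some~$c$.

We rely on the following results.
\begin{enumerate}
\item[(F1)] The structure on $\N$ with all $k$-automatic relations has the same
definable relations as B\"uchi arithmetic, namely the $k$-automatic ones, and
B\"uchi arithmetic is decidable. These relations include addition, and they
are S1S-definable on digit sequences~\cite{BHMV94}.
\item[(F2)] The theory of $(\N,+,n\mapsto k^n)$ is decidable~\cite{Sem84}.
\item[(F3)] If $A\subseteq\N$ is $k$-automatic and not ultimately periodic,
then the set of powers of $k$ is definable in
$(\N,+,A)$~\cite[Theorem~3.1]{Bes97}.
\item[(F4)] A regular language with $O(j)$ words of length at most $j$ is a
finite union of languages $w_1w_2^*w_3$. If no state of a partial automaton
has two distinct loops of equal length, then its number of paths of length at
most $j$ is polynomially bounded~\cite{SYZS92}.
\item[(F5)] In a uniformly recurrent automatic trace, the occurrences of each
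word have an asymptotic density~\cite{Cob72,Que10}. Here, \emph{uniformly
recurrent} means that every factor recurs with bounded gaps.
\end{enumerate}

\section{A First-order View of \gh}

This section separates what the two features contribute. For a model~$\LL$,
let $\SN(\LL)$ be the two-sorted structure with positions $(\N,+,<)$, traces
$\LL$, and the predicates ``$p\in x(n)$''. The truth of a PLTL formula at a
position is effectively definable in it, and hence so are the changepoints.
Let $\SM(\LL)$ be its expansion by one relation for each~$\Gamma$:
\begin{quote}
$\Eq_\Gamma(x,a,b;\,y,c,d)$ holds if $x$ has as many $\Gamma$-changepoints in
$[a,b)$ as $y$ has in $[c,d)$.
\end{quote}

\begin{lem}\label{lem:up}
Model-checking $\LL$ reduces to the theory of $\SM(\LL)$ for \gh, and to the
theory of $\SN(\LL)$ for \hc. The theory of $\SM(\LL)$ is decidable whenever
$\SM(\LL)$ is interpretable in a structure with a decidable theory, even if the
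definitions of the $\Eq_\Gamma$ are not given effectively.
\end{lem}

\begin{proof}
Represent each bound variable by a trace and a position. The set~$V$ of bound
variables in the context of a subformula is determined by the syntax. If $V$
is empty, steps change nothing. Otherwise, pointers $(b_x)_{x\in V}$ arise
from $(a_x)_{x\in V}$ by a positive number of forward steps if and only if each
$b_x$ is a changepoint larger than~$a_x$ and the intervals $(a_x,b_x]$ contain
equally many changepoints. Such results are ordered in time like the pointers
of any one $x\in V$. Backward steps are described in the same way with the
intervals $[b_x,a_x)$. So all semantic clauses are first-order. The relation
$\Eq_\emptyset$ only compares lengths, and is definable in $\SN(\LL)$.

Next, $\Eq_\Gamma$ is the unique relation with the following first-order
property. If one interval has no changepoint, then it holds exactly when the
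other has none. Otherwise, its truth value is unchanged when $a$ and $c$ are
moved just past the first changepoints of their intervals. Thus, we find a
definition of $\Eq_\Gamma$ by testing all formulas for this property in the
decidable theory. (Such predicates are called self-verifying in~\cite{KSS25}.)
\end{proof}

All models in this paper are arithmetically definable, so $\SM(\LL)$ is
definable in second-order arithmetic, uniformly in~$\Gamma$. For
computable~$\sigma$, the same holds for $\SM(\{\sigma\})$ and first-order
arithmetic. This gives all upper bounds in the undecidable cases.

For the converse, we use pointers as numbers, as in~\cite{BPS22}, and add them
as in~\cite{RZ}.

\begin{lem}\label{lem:down}
Let $\LL$ contain no ultimately periodic trace. Consider a sentence
$\exists y\,\mathsf{Q}_1x_1\cdots\mathsf{Q}_nx_n\,\psi$ over $\SM(\LL)$, where
the $\mathsf{Q}_i$ are trace quantifiers, and $\psi$ quantifies only positions
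and uses $\Eq_\Gamma$ only for one~$\Gamma$ and only on the trace~$y$. One can
compute a plain sentence with subscripts $\emptyset$ and $\Gamma$ that has the
same truth value in~$\LL$.
\end{lem}

\begin{proof}
Eliminate $<$ using $+$. Rounding the arguments of $\Eq_\Gamma$ up to
changepoints is definable and preserves the counts, and empty intervals need no
counting. So we may assume that $\Eq_\Gamma$ is applied only to changepoints
$a\le b$ and $c\le d$. We may also assume that no variable is quantified twice
and that each atom has pairwise distinct variables as its position arguments.

Take a trace variable for each position variable, and one more, called~$z$.
Quantify them existentially next to~$y$, and require that they carry the same
trace as~$y$. Since the suffixes of this trace are pairwise distinct,
\[
a\approx b\ :=\ \ctx{a,b}\G_\emptyset\bigwedge\nolimits_p(p_a\leftrightarrow p_b)
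\]
says that two pointers are equal. Now replace
\begin{itemize}
\item $\exists a$ by $\ctx{a}\F_\emptyset$, and $a=b$ by $a\approx b$,
\item $a+b=c$ by $\ctx{z,a}\F_\emptyset(z\approx b\wedge a\approx c)$,
\item $p\in x(a)$ by $\ctx{z,x}\F_\emptyset(z\approx a\wedge p_x)$, for
$x\in\{y,x_1,\dots,x_n\}$, and
\item $\Eq_\Gamma(y,a,b;y,c,d)$ by
$\ctx{a,c}\F_\Gamma(a\approx b\wedge c\approx d)$.
\end{itemize}
The pointer of $a$ is $0$ when its quantifier is reached, and those of
$z,y,x_1,\dots,x_n$ are $0$ when an atom is reached. Correctness follows by
induction.
\end{proof}

\section{Model-Checking Exponential Back-off}

We now exhibit the largest gap. For $Z\subseteq\N$, let $\beta_Z$ be the trace
over $\{p\}$ in which $p$ holds exactly at the \emph{marks}
\[
m_j=\begin{cases}2^{j+2}+1&\text{if }j\in Z,\\ 2^{j+2}&\text{otherwise,}\end{cases}
\qquad j\in\N,
\]
and let $\BB=\{\beta_Z\mid Z\subseteq\N\}$.

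We start with decidability. The relations $\Eq_\Gamma$ are too strong to be
defined in S1S. However, an \hs sentence needs them only for pointers whose
ratios are bounded, and there they are definable.

\begin{lem}\label{lem:bdec}
Model-checking $\BB$ is decidable for \hc and for \hs.
\end{lem}

\begin{proof}
Write positions in binary and represent $\beta_Z$ by~$Z$. This interprets
$\SN(\BB)$ in S1S, so Lemma~\ref{lem:up} settles the case of \hc. Now fix an
\hs sentence. All constants below are computable from it and independent of
the traces.

\emph{Changepoints.} Let $\ell$ exceed the nesting depth of $\X$ in all
subscripts. Choose $N$ such that every mark $\ge N$ is followed by more than
$\ell$ unmarked positions. Let $v_e(i)$ be the distance from $i$ to the first
mark $\ge i$, capped at $e+1$. We claim that for $i\ge N$, the truth value
at~$i$ of a past-free formula of $\X$-depth at most $e<\ell$ is a function of
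$v_e(i)$ alone. This is clear for atoms and Boolean operators. For $\X$, note
that $v_{e+1}(i)$ determines $v_e(i+1)$. For $\U$, note that $v_e(i)$
determines the sequence $v_e(i),v_e(i+1),\dots$ up to finite repetitions of
entries, which do not affect an until.

So whether $i>N$ is a proper $\Gamma$-changepoint depends only on the pair
$(v_{\ell-1}(i-1),v_{\ell-1}(i))$. The pair $(\ell,\ell)$ gives none, and every
other possible pair occurs once per mark. Hence all late marks contribute the
same number~$\nu=\nu_\Gamma$ of proper changepoints. With
$\lv(n)=\lfloor\log_2(n+1)\rfloor$ and $s_x(n)=r^x_\Gamma(n+1)$, we obtain
\[
s_x(n)=n+O(1)\quad\text{if }\nu=0,\qquad\qquad
s_x(n)=\nu\cdot\lv(n)+O(1)\quad\text{if }\nu>0.
\]

\emph{Pointers stay close.} The \emph{spread} of pointers $(a_x)$ is the
maximum of the differences $\lv(a_x)-\lv(a_y)$. Suppose that $i$ forward steps
lead to $(b_x)$. As there are no context operators, $s_x(b_x)-s_x(a_x)=i$ for
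all~$x$. If $\nu=0$, then $b_x=a_x+i+O(1)$. If $\nu>0$, then
$\lv(b_x)=\lv(a_x)+i/\nu+O(1)$. In both cases, the spread grows by at most a
constant~$c$ independent of~$i$.

\emph{Steps are definable.} We express
\begin{equation}\label{eq:step}
s_x(b_x)-s_x(a_x)=s_y(b_y)-s_y(a_y)
\end{equation}
in S1S, given a bound on the spread of $(a_x)$. If $\nu=0$, then $n+1-s_x(n)$
is the size of a definable set of bounded size, so $s_x$ is definable.

Let $\nu>0$. The function $\lv$ is definable as a map from positions to digit
indices. The error $\varepsilon_x(n)=s_x(n)-\nu\cdot\lv(n)$ is bounded, and
each interval on which $\lv$ is constant contains boundedly many changepoints.
So $\varepsilon_x$ is definable: guess its values at the starts of these
intervals with finitely many set variables, and check them by bounded counting.
Equation~\eqref{eq:step} now reads
\[
\nu\bigl(\lv(b_x)-\lv(b_y)\bigr)=\nu\bigl(\lv(a_x)-\lv(a_y)\bigr)
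+\varepsilon_x(a_x)-\varepsilon_x(b_x)-\varepsilon_y(a_y)+\varepsilon_y(b_y).
\]
The right-hand side takes finitely many values, and S1S can say that two
indices differ by a given constant.

We can therefore follow the proof of Lemma~\ref{lem:up} and construct, for each
quantifier-free subformula and each~$s$, an S1S formula that agrees with it on
assignments of spread at most~$s$. A temporal operator uses the translations of
its operands for $s+c$. Evaluation starts with spread~$0$.
\end{proof}

With contexts, we can add indices of marks, and traces encode arbitrary sets of
such indices. A similar clash between digits and exponents is known from
Cherlin and Point~\cite{CP86}.

\begin{lem}\label{lem:bhard}
Truth in second-order arithmetic reduces to model-checking $\BB$ against plain
sentences with subscripts $\emptyset$ and~$\{p\}$.
\end{lem}

\begin{proof}
Take a sentence with its set quantifiers in front. We remove multiplication in
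the classical way, with one more set quantifier. The squares form the only
infinite set that contains $0$ and $1$ and whose consecutive gaps increase
by~$2$. The number $n^2$ is the square followed by a gap of $2n+1$, and
$2mn=(m+n)^2-m^2-n^2$.

Let $y=\beta_{Z'}$ be arbitrary. Its $\{p\}$-changepoints are
$0,m_0,m_0+1,m_1,m_1+1,\dots$ Represent $j\in\N$ by the position $a_j$, where
$a_0=0$ and $a_{j+1}=m_j+1$. These positions form a definable set. Since
$r^y_{\{p\}}(a_j)=2j$, we have $i+j=l$ if and only if $a_i\le a_l$ and
$\Eq_{\{p\}}(y,0,a_j;y,a_i,a_l)$.

Let a trace $x$ represent the set of all $j$ such that $p$ fails in $x$ at the
first mark of $y$ after~$a_j$. Then $\beta_Z$ represents the symmetric
difference of $Z$ and~$Z'$, so trace quantifiers range over all subsets
of~$\N$. No trace of $\BB$ is ultimately periodic, and Lemma~\ref{lem:down}
applies.
\end{proof}

The two lemmas answer our question.

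\begin{thm}\label{thm:gap}
Model-checking $\BB$ is decidable for \hs and for \hc. For \gh, and already for
plain sentences with subscripts $\emptyset$ and $\{p\}$, it is equivalent to
truth in second-order arithmetic.
\end{thm}

\section{Model-Checking Automatic Traces}

Fix a $k$-automatic trace~$\sigma$ and write $r_\Gamma$ for $r^\sigma_\Gamma$.
By (F1), its sets of changepoints are $k$-automatic, and so are its sets of
\emph{defects}
\[
D_M=\{n\mid\sigma(n)\ne\sigma(n+M)\},\qquad M\ge1.
\]
We call $\sigma$ \emph{nearly periodic} if the counting function of some $D_M$
is $O(\log n)$. We call it \emph{self-similar} if for every $\Gamma$ there are
a power~$K$ of~$k$ and a real $\lambda>1$ with
\begin{equation}\label{eq:ss}
r_\Gamma(Kn)=\lambda\,r_\Gamma(n)+O(1).
\end{equation}
We show that these are exactly the decidable cases.

\subsection{The Decidable Cases}

For self-similar traces, counting is automatic. As for addition in Pisot
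numeration systems~\cite{Fro92}, the reason is that a large difference cannot
be repaired by less significant digits.

\begin{lem}\label{lem:nerode}
Let $r_1,r_2,r_3$ be counting functions of $k$-automatic sets with
$r_i(kn)=\lambda r_i(n)+O(1)$ for a common $\lambda>1$. Then the relation
$r_1(a)+r_2(b)=r_3(c)$ is $k$-automatic.
\end{lem}

\begin{proof}
Take a common automaton for the three sets. For $\bar n=(a,b,c)$, put
$\Delta(\bar n)=r_1(a)+r_2(b)-r_3(c)$. There is a $B$ with
$|\Delta(k\bar n+\bar d)-\lambda\Delta(\bar n)|\le B$ for all triples~$\bar d$
of digits. We show that the language of zeros of $\Delta$ has finitely many
residuals.

If $|\Delta(\bar n)|>B/(\lambda-1)$, then every further digit increases
$|\Delta|$, so the residual of $\bar n$ is empty. Otherwise, the first $|Q|$
terms of the integer sequence $t\mapsto\Delta(k^t\bar n)$ are bounded by a
constant. This sequence is a linear combination of numbers of paths of
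length~$t$. By the Cayley--Hamilton theorem, it satisfies a fixed linear
recurrence of order~$|Q|$. So there are finitely many such sequences. Finally,
for $a'<k^t$, the number $r_i(k^ta+a')-r_i(k^ta)$ depends only on $u(a)$, $t$,
and~$a'$. Hence the sequence and the states $u(a),u(b),u(c)$ determine the
residual.
\end{proof}

For nearly periodic traces, counting need not be automatic, but logarithms
suffice to express it.

\begin{lem}\label{lem:semenov}
If $\sigma$ is nearly periodic, then $\sigma$ and all $r_\Gamma$ are definable
in $(\N,+,n\mapsto k^n)$.
\end{lem}

\begin{proof}
Let $D_M$ have $O(\log n)$ elements below~$n$. We first claim that each PLTL
formula has the same truth value at $i$ and $i+M$ whenever $i$ is far enough
from $D_M\cup\{0\}$. The only nontrivial inductive cases are $\U$ and~$\Si$.
For $\U$, we may assume that both operands agree at $n$ and $n+M$ for all
$n\in[i,i+M)$. If this interval has a decisive position, then the first one
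and its shift by $M$ decide the two truth values alike. If it has none, then
$i$ and $i+M$ have the same first decisive position, if any. The case of $\Si$
is symmetric.

Let $A$ be the set of $\Gamma$-changepoints or the set of positions where some
proposition holds. By the claim, the automatic set
$D=\{n\mid\text{exactly one of }n,n+M\text{ is in }A\}$ has $O(\log n)$
elements below~$n$. It suffices to define the counting function~$r$ of~$A$. If
$D$ is finite, then $A$ is ultimately periodic and this is immediate.

Otherwise, by (F4), $D$ is a finite union of sets
$\{\alpha k^{te}+\beta\mid e\in\N\}$ with rational $\alpha,\beta$. So there is
a power~$K$ of~$k$ such that, from some point on, $D$ is enumerated by
\[
\cdots<s_{e,1}<\dots<s_{e,m}<s_{e+1,1}<\cdots,
\qquad s_{e,i}=\alpha_iK^e+\beta_i.
\]
If $s<n$ and no element of $D$ lies strictly between them, then $A$ has
period~$M$ on $(s,n]$. Thus
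\begin{equation}\label{eq:stretch}
|A\cap(s,n]|=\gamma\cdot(n-s)+\gamma',
\end{equation}
where the rationals $\gamma,\gamma'$ depend only on $(n-s)\bmod M$ and on the
pattern of $A$ in $(s,s+M]$. For $s=s_{e,i}$ and the next element $n$ of~$D$,
these data are ultimately periodic in~$e$, as $A$ is automatic. After replacing
$K$ by a power and renumbering, they are independent of~$e$ for large~$e$.
Summing \eqref{eq:stretch} shows that, for each $i$ and large~$e$, the value
$r(s_{e,i}+1)$ is a fixed rational combination of $K^e$, $e$, and~$1$. So $r$ is
definable at these points, and by \eqref{eq:stretch} everywhere.
\end{proof}

\subsection{The Undecidable Cases}

We work in the structure $\SM_\Gamma=(\N,+,<,\sigma,\Eq_\Gamma)$, and we assume
that $\sigma$ is not ultimately periodic. Besides positions, this structure has
two other kinds of numbers.
\begin{itemize}
\item A \emph{count} is an integer $r_\Gamma(b)-r_\Gamma(a)$, represented by
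the pair $(a,b)$. With $\Eq_\Gamma$, the counts form a definable copy of
$(\mathbb{Z},+,<)$.
\item An \emph{exponent} $j$ is represented by the position~$k^j$. By (F3),
these positions are definable, also after replacing $k$ by a power.
\end{itemize}
There is no built-in way to equate numbers of different kinds. Our first task
is to see how counts grow with exponents.

\begin{lem}\label{lem:growth}
Given an automaton for a set~$A$, let $c_q(j)$ be the number of elements of $A$
in a block of level~$j$ with state~$q$. After replacing $k$ by a power, each
$c_q$ is either eventually a polynomial, or \emph{exponential}:
$c_q(j)=P_q(j)\lambda_q^j+O(\mu_q^j)$ with $1<\mu_q<\lambda_q$ and a nonzero
polynomial~$P_q$. If some $c_q$ is exponential, then one with constant $P_q$
is.
\end{lem}

\begin{proof}
After passing to a power, each strongly connected component of the automaton
has a primitive adjacency matrix or is a single state without a loop. Restrict
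the adjacency matrix to the states on paths from $q$ to an accepting state, and
let $\lambda_q$ be its spectral radius. (If there are none, then $c_q=0$.) If
$\lambda_q\le1$, then all remaining components have matrix $(0)$ or $(1)$, so
$c_q$ is eventually a polynomial.

Otherwise, the Perron--Frobenius theorem shows that all other eigenvalues have
smaller modulus and that $c_q(j)$ is at least a positive multiple of
$\lambda_q^j$ for large~$j$. This gives the stated form. Take $q'$ in a
remaining component of spectral radius~$\lambda_q$ from which no other such
component is reachable. For~$q'$, the eigenvalue $\lambda_q$ is simple, so
$P_{q'}$ is constant.
\end{proof}

If $A$ is the set of $\Gamma$-changepoints and $u(m)=q$, then
$c_q(j)=r_\Gamma((m+1)k^j)-r_\Gamma(mk^j)$. So $c_q$ is a definable map from
exponents to counts. This settles the traces with few defects.

\begin{lem}\label{lem:sparse}
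If some $D_M$ is sparse, but its counting function is not $O(\log n)$, then
some $\SM_\Gamma$ interprets $(\N,+,\cdot)$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:growth} to~$D_M$. All $c_q$ are polynomially bounded, so
the counting function of $D_M$ is $\Theta(\log^d n)$ for an integer $d\ge2$.
Also, $D_M$ contains no block of high level, and hence no long interval. Let
$\Gamma=\{\bigvee_p\neg(p\leftrightarrow\X^Mp)\}$. Its changepoints are $0$ and
the boundaries of the maximal intervals in~$D_M$, so
$r_\Gamma(n)=\Theta(\log^d n)$.

By Lemma~\ref{lem:growth} again, in a suitable base, $r_\Gamma(k^j)$ is
eventually a polynomial in $j$ of degree~$d$. Taking differences yields
definable maps to counts that are eventually quadratic and eventually linear.
The counts $j$ and $j^2$ are rational combinations of these and of~$1$. Hence
squaring, and with it multiplication, is definable on counts.
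\end{proof}

For traces with many defects, we proceed in three steps. We obtain
quantification over finite sets of exponents, then a function that moves
exponents further and further, and from these two, arithmetic. For finite sets,
the first step also follows from the dichotomy of~\cite{BBS25}. We give a direct
proof, since Section~\ref{sec:shift} needs infinite sets.

\begin{lem}\label{lem:sets}
Assume that no $D_M$ is sparse. There are a power $K$ of $k$ and a formula
$\chi(x,e)$ over $(\N,+,\sigma)$, with a trace parameter~$x$, such that:
\begin{enumerate}
\item for each $j$, the truth of $\chi(x,K^j)$ depends only on a bounded prefix
of~$x$;
\item for all $\ell$ and $Z\subseteq[0,\ell)$, some suffix $x$ of $\sigma$
satisfies $\{j<\ell\mid\chi(x,K^j)\}=Z$.
\end{enumerate}
\end{lem}

\begin{proof}
Take an automaton for~$\sigma$. After passing to a power, every state with a
loop has one of length one. Let $W_q(j)$ be the factor of $\sigma$ on a block of
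level~$j$ with state~$q$. Call $q$ \emph{branching} if it has two distinct loops
of equal length.

Suppose that for each branching~$q$, the words $W_q(j)$ have a common period.
Let $M$ be the product of these periods. Split $[0,k^j)$ recursively into
blocks, and stop at branching states and at level~$0$. By (F4), this produces
polynomially many blocks, each with at most $M$ elements of~$D_M$. So $D_M$ is
sparse, a contradiction.

Fix a branching $q$ whose words have no common period. We claim that there is an
$\varepsilon>0$ such that all periods of $W_q(j)$ are at least
$\varepsilon k^j$. The set of pairs $(M,k^j)$ such that $M$ is a period of
$W_q(j)$ is automatic by (F1). If it contains a pair with $k^j/M$ large, we can
pump the zeros between the two leading digits. Then $M$ is a period of
infinitely many $W_q(j)$. As $W_q(j)$ is a factor of $W_q(j+1)$, it is a period
of all of them. This proves the claim.

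After passing to another power, $q$ has two loops that are digits $v<w$. Choose
$t$ with $k^{-t}\le\varepsilon$ and put $K=k^{t+2}$. Let $d_0<d_1<d$ be the
numbers written $v^{t+1}v$, $v^{t+1}w$, and $w0^{t+1}$ in base~$k$. Let $U_j$ be
the word $W_q(\cdot)$ of length $k^{t+1}K^j$, and define the disjoint intervals
\[
I_{j,b}=\bigl((d-d_b-1)K^j,\ (d-d_b)K^j\bigr],\qquad b\in\{0,1\}.
\]
The formula $\chi(x,K^j)$ says that $U_j$ occurs in $x$ at a position in
$I_{j,1}$. This is expressible, since $U_j$ occurs in $\sigma$ at
$mk^{t+1}K^j$ for a fixed $m$ with $u(m)=q$. Property~(1) is clear.

For (2), let $b_j=1$ if $j\in Z$ and $b_j=0$ otherwise. Let $x$ be the suffix
starting at $n=mK^\ell+\sum_{j<\ell}d_{b_j}K^j$. For $j<\ell$, the block of
length $K^{j+1}$ containing $n$ has state~$q$, and so it contains $U_j$ at
offset~$dK^j$. Hence $U_j$ occurs in $x$ at a position in $I_{j,b_j}$. If
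$b_j=1$, then $\chi(x,K^j)$ holds. If $b_j=0$ and $\chi(x,K^j)$ held, then
$U_j$ would have two occurrences at a distance less than
$(d_1-d_0+1)K^j\le kK^j\le\varepsilon|U_j|$. This distance would be a period,
contradicting the claim.
\end{proof}

Thus, two positions, $n$ and $K^\ell$, encode an arbitrary finite set of powers
of~$K$. Every set of powers of $k$ is a union of $\log_kK$ sets of powers
of~$K$, each multiplied by a constant. So we can quantify over finite sets of
exponents, whichever power of $k$ is the base.

The second step is the core of the proof. Call $h\colon\N\to\N$
\emph{expanding} if $h(j)-j\to\infty$ and there is a $B$ with
$h(j+t)\ge h(j)+t-B$ for all $j,t\in\N$. The idea is that, without
self-similarity, some definable count is unbounded but grows more slowly than
another one. The delay with which it catches up is expanding.

\begin{lem}\label{lem:expand}
If \eqref{eq:ss} fails for $\Gamma$ and all $K,\lambda$, then $\SM_\Gamma$
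defines an expanding function on exponents, for some power of $k$ as base.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:growth} to the set of $\Gamma$-changepoints. In each of
the following cases, we assume that the earlier ones do not apply.

\emph{Case 1: In some base, a definable map from exponents to counts is
eventually a nonconstant polynomial.} Taking differences gives a linear one. So
the count~$j$ is definable from the exponent~$j$. As counts can be added,
$h(j)=2j$ is definable.

\emph{Case 2: There are exponential $c_q,c_{q'}$ with $c_{q'}=o(c_q)$.} Let
$h(j)$ be the least $i$ with $c_{q'}(i)\ge c_q(j)$. Then
$c_{q'}(h(j))=\Theta(c_q(j))$. Taking logarithms gives
$h(j)=\alpha j+\beta\log(j+1)+O(1)$, where $\alpha>1$, or $\alpha=1$ and
$\beta>0$. So $h$ is expanding.

From now on, there are $1<\mu<\lambda$ such that every state $q$ is either
\emph{heavy}, i.e., $c_q(j)=\gamma_q\lambda^j+O(\mu^j)$ with $\gamma_q>0$, or
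\emph{light}, i.e., $c_q$ is eventually constant. A light state is
\emph{positive} if this constant is positive. The state $q_0$ is heavy, as
there are infinitely many changepoints. The \emph{left siblings} of a
transition $(q,d)$ are the states $\delta(q,d')$ with $d'<d$, and its
\emph{right siblings} are those with $d'>d$.

\emph{Case 3: On some loop $w$, all left siblings are light and one is
positive, or the same holds for the right siblings.} Let the loop be at the
state $u(m)$, and let $K=k^{|w|}$. Appending $w^j$ to the digits of $m$ gives a
position~$n_j$ in the block $[mK^j,(m+1)K^j)$. It is a rational affine function
of~$K^j$, hence definable. The part of the block to the left (right) of $n_j$
is the union of the blocks belonging to the siblings. So its number of
changepoints is eventually linear in $j$ and nonconstant, and Case~1 applies in
base~$K$.

\emph{Case 4: None of the above.} For an interval $I=[a,b)$, let $\#I$ be its
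number of changepoints, and put $kI=[ka,kb)$. We first show that, uniformly
in~$I$,
\begin{equation}\label{eq:scale}
\#(kI)=\lambda\cdot\#I+O\bigl((1+\#I)^\eta\bigr),
\qquad\text{where }\eta=\log\mu/\log\lambda<1.
\end{equation}
Partition a nonempty $I$ into the maximal blocks it contains, called pieces. A
piece of level~$i$ lies in a block of level $i+1$ that contains $a-1$ or~$b$.
So there are at most $2k$ pieces per level. Let $H$ be the highest level of a
piece. Let $J$ be the highest level of a heavy piece, or $0$ if there is none.
Then $\lambda^J=O(1+\#I)$.

For $i<H$, the block of level $i+1$ containing $b$ lies to the right of a piece
of level~$H$. Hence all its sub-blocks of level~$i$ to the left of $b$ are
pieces. Therefore, the transitions that read the digits of $b$ with indices
strictly between $J$ and $H$ have only light left siblings. At most $|Q|$ of
them have a positive one: otherwise, two of these would start in the same state
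and delimit a loop as in Case~3. If $a>0$, the same holds for $a-1$ and right
siblings. So boundedly many positive pieces lie above level~$J$.

Multiplication by $k$ turns a piece of level~$i$ and state~$q$ into a block of
level $i+1$ with the same state. The piece thus contributes
$c_q(i+1)-\lambda c_q(i)$ to $\#(kI)-\lambda\cdot\#I$. This is $O(\mu^i)$, so
the levels up to $J$ contribute $O(\mu^J)$ in total. A piece above level~$J$
contributes $O(1)$, and contributes $0$ unless it is positive or its level is
below a fixed constant. As $\mu^J=(\lambda^J)^\eta$, we
obtain~\eqref{eq:scale}.

Now consider the definable map on nonnegative counts
\[
f(N)=\max\{\#(kI)-\#(kI')\mid I,I'\text{ intervals with }\#I=\#I'\le N\}.
\]
It is nondecreasing, and by \eqref{eq:scale} it is finite and $o(N)$. It is
subadditive, as $I$ and $I'$ can be cut after equally many changepoints.

It is also unbounded. Indeed, suppose $f\le B$. Let $n\ge1$ and take $m$
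consecutive intervals with $r_\Gamma(n)$ changepoints each. Each has
$\#(kI)$ within $B$ of $r_\Gamma(kn)$. By \eqref{eq:scale}, applied to their
union, these $m$ numbers sum to $\lambda m\,r_\Gamma(n)+o(m)$. Letting
$m\to\infty$ gives $|r_\Gamma(kn)-\lambda r_\Gamma(n)|\le B$, contrary to the
assumption of the lemma.

Put $\rho(j)=r_\Gamma(k^j)=c_{q_0}(j)$, and let $h(j)$ be the least $i$ with
$f(\rho(i))\ge\rho(j)$. Then $h$ is definable and nondecreasing. Choose
$\alpha\ge1$ with
$\alpha^{-1}\lambda^s\le\rho(i+s)/\rho(i)\le\alpha\lambda^s$ for all $i,s$.
For fixed~$t$, we have $f(\rho(j+t))=o(\rho(j))$, so $h(j)-j\to\infty$. Choose
$B$ with $\lambda^B\ge2\alpha^2$ and $h(j)\ge j-B$ for all~$j$.

It remains to show $h(j+t)\ge h(j)+t-B$. For $t<B$, this follows from
monotonicity. Otherwise, let $i=h(j+t)$ and $s=t-B\in[0,i]$. Subadditivity
gives
\[
2\alpha\lambda^sf(\rho(i-s))\ \ge\ f(\rho(i))\ \ge\ \rho(j+t)\ \ge\
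\alpha^{-1}\lambda^t\rho(j).
\]
Hence $f(\rho(i-s))\ge\rho(j)$, i.e., $h(j)\le i-s$, as required.
\end{proof}

The third step adapts arguments of Elgot and Rabin~\cite{ER66} and of
Thomas~\cite{Tho75}.

\begin{lem}\label{lem:thomas}
If $h$ is expanding, then first-order logic with quantification over finite
sets defines in $(\N,<,h)$ a copy of $(\N,+,\cdot)$ on a set $R\subseteq\N$.
\end{lem}

\begin{proof}
Let $g(j)=\max_{i\le j}(h(i)+j-i)$. Then $0\le g-h\le B$, $g(0)=h(0)$, and
$g(j+1)=\max(g(j)+1,h(j+1))$. So $g(j)$ is definable: guess the values of $g-h$
on $[0,j]$ with $B+1$ sets and check the recurrence.

The function $g$ is strictly increasing and $g(j)-j\to\infty$. Hence the
complement~$R$ of its range is infinite. The orbits $\{n,g(n),g(g(n)),\dots\}$
of the elements $n\in R$ are infinite and pairwise disjoint, and membership in
them is definable. Let a finite set $\{z_1<\dots<z_{2m}\}$ encode the relation
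containing $(n,n')\in R^2$ if, for some~$i$, the orbit of $n$ contains
$z_{2i-1}$ and that of $n'$ contains~$z_{2i}$. As orbits are infinite, every
finite binary relation on $R$ has a code. So we can quantify over finite partial
functions on $(R,<)\cong(\N,<)$, and thereby express the recursive definitions
of addition and multiplication.
\end{proof}

We now have all the ingredients of the classification.

\begin{thm}\label{thm:single}
Let $\sigma$ be an automatic trace. Model-checking $\{\sigma\}$ is decidable
for \hs and for \hc. For \gh, it is decidable if $\sigma$ is nearly periodic or
self-similar. Otherwise, it is equivalent to truth in first-order arithmetic,
already for plain sentences with subscripts $\emptyset$ and one fixed~$\Gamma$.
\end{thm}

\begin{proof}
By (F1), the theory of $\SN(\{\sigma\})$ is decidable, which settles the case
of \hc. It also settles that of \hs: all pointers always coincide, so the
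translation of Lemma~\ref{lem:up} does not need $\Eq_\Gamma$.

If $\sigma$ is self-similar, then the relations
$r_\Gamma(a)+r_\Gamma(b)=r_\Gamma(c)$ are $k$-automatic by
Lemma~\ref{lem:nerode}, and hence so are all $\Eq_\Gamma$. If $\sigma$ is nearly
periodic, Lemma~\ref{lem:semenov} applies. Decidability follows from
Lemma~\ref{lem:up}, with (F1) and (F2), respectively.

Otherwise, $\sigma$ is not ultimately periodic, and some $\SM_\Gamma$
interprets $(\N,+,\cdot)$. This follows from Lemma~\ref{lem:sparse} if some
$D_M$ is sparse, and from Lemmas~\ref{lem:sets}, \ref{lem:expand},
and~\ref{lem:thomas} if none is. Lemma~\ref{lem:down} gives the reduction.
\end{proof}

\begin{exa}\label{exa}
The following traces are over $\{p\}$.
\begin{enumerate}
\item In the Thue--Morse trace, $p$ holds at $n$ if $n$ has an odd number of
binary ones. It is cube-free, so no $D_M$ is sparse. Its positive
$\{p\}$-changepoints are the numbers of even $2$-adic valuation. Let their
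number in $[1,n]$ be $2n/3+e(n)$. Then $e(4n)=e(n)$ and $e(4n+1)=e(n)+1/3$, so
$e$ is unbounded (cf.~\cite{BC19}). In \eqref{eq:ss}, we could take $K$ to be a
power of~$4$, and linear growth forces $\lambda=K$. But
$r_{\{p\}}(Kn)-Kr_{\{p\}}(n)=(1-K)e(n)+O(1)$. So this trace is hard, with
$\Gamma=\{p\}$.

\item The trace $\beta_\emptyset$ is nearly periodic, and so it is decidable on
its own. The trace marking the numbers with exactly two binary ones is hard by
Lemma~\ref{lem:sparse}.

\item The Cantor trace marks the numbers without the ternary digit~$1$. Their
counting function satisfies $r(3n)=2r(n)$. For every~$t$, the trace consists of
copies of its prefix of length~$3^t$, separated by unmarked gaps of length at
least~$3^t$. A fixed PLTL formula cannot distinguish sufficiently long runs of
one letter. So, given~$\Gamma$ and for large~$t$, shortening all gaps to
length~$3^t$ preserves the number of proper changepoints per copy and gap. The
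shortened trace is periodic, so this number is eventually constant, by the
claim in the proof of Lemma~\ref{lem:semenov}. Hence $r_\Gamma(n)$ is a multiple
of $r(n)$ or equal to~$n$, up to $O(1)$. The trace is self-similar, and thus
decidable.
\end{enumerate}
\end{exa}

\section{Model-Checking Automatic Subshifts}
\label{sec:shift}

We return to models with many traces. Let $\sigma$ be $k$-automatic and
uniformly recurrent, and let $\Omega(\sigma)$ be the set of traces all of whose
prefixes are factors of~$\sigma$. It is compact, and uncountable unless
$\sigma$ is periodic. Let $o_w(n)$ be the number of occurrences of the word $w$
in $\sigma$ that start before~$n$. We call $\sigma$ \emph{factor-balanced} if
for every $w$ there is an $\alpha_w$ with $o_w(n)=\alpha_wn+O(1)$.

The first observation is that stuttering can only count factors here.

\begin{lem}\label{lem:local}
For every $\Gamma$ there is an $\ell$ with the following property. For
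$x\in\Omega(\sigma)$, the prefix $x[0,2\ell]$ determines the proper
$\Gamma$-changepoints below~$\ell$, and it determines a set $\mathcal{W}$ of
factors of~$\sigma$ such that $i\ge\ell$ is a proper changepoint if and only if
$x[i-\ell,i+\ell]\in\mathcal{W}$.
\end{lem}

\begin{proof}
Being a proper changepoint is expressed by a PLTL formula. So it suffices to
prove the statement for the positions satisfying a formula, by induction. The
statement persists when $\ell$ is increased, and only $\U$ and $\Si$ need an
argument. Let $\ell$ work for both operands and fix $x[0,2\ell]$. If some factor
of length $2\ell+1$ makes its center decisive, then decisive positions have
uniformly bounded gaps, and a larger window determines the truth value.
Otherwise, no position $\ge\ell$ is decisive. Then the truth value is constant
from $\ell$ on, and all truth values are determined by a bounded prefix.
\end{proof}

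\begin{lem}\label{lem:balanced}
The trace $\sigma$ is self-similar if and only if it is factor-balanced.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:local}, each $r_\Gamma(n)$ is, up to $O(1)$, either $n$ or a
sum of terms~$o_w(n)$. So factor-balance implies \eqref{eq:ss} with
$K=\lambda=k$.

Conversely, let $\sigma$ be self-similar, and let $w$ be a factor with two
different letters. It never occurs at two consecutive positions. If $\Gamma$
consists of the formula ``$w$ starts here'', then
$r_\Gamma(n)=2o_w(n)+O(1)=\Theta(n)$. This forces $\lambda=K$ in
\eqref{eq:ss}. Iterating \eqref{eq:ss} and using (F5), we get
\[
r_\Gamma(n)=\lim_{t\to\infty}K^{-t}r_\Gamma(K^tn)+O(1)=2\alpha_wn+O(1),
\]
where $\alpha_w$ is the density of~$w$. Unless $\sigma$ is constant, which is a
trivial case, all long factors have two different letters. For a short
word~$w$, the function $o_w$ is the sum of the $o_{w'}$ over its extensions $w'$
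of one fixed large length.
\end{proof}

With these lemmas, the dichotomy lifts from $\sigma$ to its subshift.

\begin{thm}\label{thm:shift}
Let $\sigma$ be a uniformly recurrent automatic trace. Model-checking
$\Omega(\sigma)$ is decidable for \hc. For \gh, it is decidable if $\sigma$ is
factor-balanced. Otherwise, it is equivalent to truth in second-order
arithmetic, already for plain sentences with subscripts $\emptyset$ and one
fixed~$\Gamma$.
\end{thm}

\begin{proof}
\emph{Contexts alone.} We interpret $\SN(\Omega(\sigma))$ in S1S, using the
standard adic coding of a subshift (see, e.g.,~\cite{Bar26}). Let
$\hat u(n)=(u(n),u(n+1))$. Then $\hat u(kn+d)=\hat\delta(\hat u(n),d)$ for a
function~$\hat\delta$. A \emph{code} is a sequence of digits $d_j$ and of pairs
$e_j$ in the range of~$\hat u$, such that $e_j=\hat\delta(e_{j+1},d_j)$ for
all~$j$. For $e_j=(q,q')$, remove the first $z_j=\sum_{i<j}d_ik^i$ letters from
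$W_q(j)W_{q'}(j)$. The result is a factor of $\sigma$ of length more
than~$k^j$, and it is a prefix of the corresponding word for $j+1$. So each code
describes a trace $x\in\Omega(\sigma)$.

The suffix starting at $n$ is described by the digits of $n$ and the pairs
$\hat u(\lfloor n/k^j\rfloor)$. By compactness, every trace in $\Omega(\sigma)$
has a code. To find $x(n)$, take $j$ with $k^j>n$, add $z_j$ and~$n$, and run the
automaton on the last $j$ digits of the sum, from $q$ or $q'$ according to the
carry. This is definable in S1S, so Lemma~\ref{lem:up} applies.

\emph{The balanced case.} By Lemma~\ref{lem:nerode}, with $r_1=o_w$, $r_2=0$,
and $r_3(n)=n$, the graph of each $o_w$ is automatic. The number of occurrences
of $w$ in $x$ that start before $n$ is $o_w(i+n)-o_w(i)$, for any $i$ at which
the prefix of $x$ of length $n+|w|$ occurs in~$\sigma$. So it is S1S-definable
from $x$ and~$n$. By Lemma~\ref{lem:local}, for each of the finitely many
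prefixes $x[0,2\ell]$ and all $n\ge\ell$, the value $r^x_\Gamma(n)$ differs by a
constant from $n$ or from a sum of such numbers. Thus all $\Eq_\Gamma$ are
S1S-definable, and Lemma~\ref{lem:up} gives decidability.

\emph{The unbalanced case.} Now $\sigma$ is not periodic. By uniform recurrence,
every $D_M$ has bounded gaps. So none is sparse, and no trace in
$\Omega(\sigma)$ is ultimately periodic. By Lemma~\ref{lem:balanced} and
Lemmas~\ref{lem:sets}--\ref{lem:thomas}, some $\SM_\Gamma$ defines
$(\N,+,\cdot)$ on a set~$R$ of exponents. By Lemma~\ref{lem:sets} and
compactness, every subset of $\N$ is $\{j\mid\chi(x,K^j)\}$ for some
$x\in\Omega(\sigma)$. As after that lemma, tuples of traces therefore encode
all subsets of~$R$.

To apply Lemma~\ref{lem:down}, it remains to express $y=\sigma$ over
$(\N,+,y)$. Let $\pi$ define the powers of $k$ in $(\N,+,\sigma)$. For each
state~$q$, fix $m_q$ with $u(m_q)=q$, where $m_{q_0}=0$. We require that
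\begin{itemize}
\item $\pi$, read over~$y$, defines a set with least element $1$ in which each
element $e$ is followed by~$ke$,
\item $y(m_q)=\sigma(m_q)$ for all $q$, and
\item for all $e$ in that set, all $q$, and all digits~$d$, the factors of $y$
of length~$e$ at the positions $(km_q+d)e$ and $m_{\delta(q,d)}e$ coincide.
\end{itemize}
The trace $\sigma$ meets these requirements. Conversely, induction on $j$ shows
that any such $y$ agrees with $\sigma$ on all blocks $[m_qk^j,(m_q+1)k^j)$, and
in particular on $[0,k^j)$.
\end{proof}

\begin{exa}
By Example~\ref{exa} and Lemma~\ref{lem:balanced}, the Thue--Morse subshift is
as hard as second-order arithmetic.

In contrast, let $\sigma$ be the fixed point of the primitive morphism
$0\mapsto0011$, $1\mapsto0101$, where $0$ and $1$ stand for $\emptyset$
and~$\{p\}$. It is not periodic. Indeed, its least period cannot be divisible
by~$4$, as $\sigma(4n+1)=\sigma(n)$, and any other period contradicts
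$\sigma(4n)=0$ and $\sigma(2)=1$. Let $|w|\le4^j$. The two kinds of blocks of
level $j+1$ share their first $4^j$ letters, so the number of occurrences of $w$
starting in such a block depends only on its kind. Every block of level $j+2$
contains two of each kind. Hence $\sigma$ is factor-balanced, and
$\Omega(\sigma)$ is an uncountable model on which all of \gh is decidable.
\end{exa}

\section{Conclusion}

That the second feature of \gh comes at no cost is a property of finite
transition systems, not of the logic. On a fixed infinite-state model, two
decidable fragments can combine to full second-order arithmetic. For single
automatic traces, and for subshifts of uniformly recurrent automatic traces, we
have characterized when the combination stays decidable, and shown that no
intermediate degree occurs.

Two questions remain open. We do not know whether \hs alone is decidable on
unbalanced subshifts such as that of the Thue--Morse trace. Also, we have not
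shown that self-similarity can be decided from an automaton for the trace.

\end{document}
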